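# A short proof that monotone k-term DNF is learnable from positive examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Valiant's model of learning asks for an efficient algorithm that approximates an unknown formula from random examples. Ohguro and Maruoka proved that $k$-term MDNF, the class of disjunctions of at most $k$ monotone terms, is learnable with one-sided error from uniformly distributed positive examples. We give a short proof of their theorem, with the same hypothesis class and the same bounds on time and on the number of examples. Our algorithm forms the monotone $k$-CNF determined by the sample, lowers each example to a minimal true vector of this formula, and outputs the $k$ shortest terms obtained. The probabilistic analysis is a single union bound. Adding one threshold to the algorithm gives their theorem on malicious errors as well.

## 1 Introduction

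In the model of Valiant [V84], a learner sees random examples of an unknown Boolean formula and must produce, in polynomial time and with high probability, a good approximation to it. We consider the class $k$-term MDNF for constant $k$, and require the hypothesis to lie in the same class. For $k\ge2$ and arbitrary distributions this task is intractable unless RP = NP [PV].

For the uniform distribution, the first algorithms [GM, KMP88] used both positive and negative examples. Ohguro and Maruoka [OM, Theorem 4.7] showed that positive examples suffice and that the hypothesis need not accept any negative example. Their algorithm takes $O(\frac1\varepsilon(\ln n+\ln\frac1\delta))$ examples and $O(\frac{n^k}\varepsilon(\ln n+\ln\frac1\delta))$ time. It finds one term at a time, by setting variables to 0 until one term dominates and then measuring the bias of each remaining variable. The analysis needs a lower bound on these biases, several kinds of frequency tests, and control of the probability of each successive restriction. Later work treated more general distributions [SM92, KMP94], logarithmically many terms [SM00], and non-monotone formulae [FMK, LLR].

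In this paper we prove the theorem of [OM] with an algorithm that estimates no probabilities. It builds a formula $h$ that always implies the target and, with high probability, is implied by every term of the target that has appreciable probability. Under the uniform distribution those terms are the shortest terms of the target. It follows that they are also the shortest minterms of $h$, so they can be recognized by length alone.

Most of the ingredients are known. Eliminating clauses and lowering a positive example to a minterm both go back to [V84] (see also [A]). Viewing a $k$-term DNF as a $k$-CNF is used in [PV]. The set of variables that isolates a term is Fact 3.1 of [OM]. The union bound over clauses is standard; see for instance [FYYZ, Proposition 2.2].

The closest approach is that of Liśkiewicz, Lutter and Reischuk [LLR]. Extending [FMK], they learn general $k$-term DNF from positive examples by generating maximal monomials of a $k$-CNF hypothesis and selecting $k$ of them. We do not reprove their non-monotone result. Our contribution is the observation, made in Lemma 4.2, that for monotone targets neither generation nor selection needs a search: one arbitrary minterm below each example is enough, and the $k$ shortest are the right ones to keep.

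Sections 2 to 4 use no outside result. Section 5 treats errors in the examples and uses only the Chernoff bounds in addition.

## 2 Preliminaries

Throughout, $k\ge1$ is a constant and $0<\varepsilon,\delta<1$. We identify a vector $v\in\{0,1\}^n$ with the set of those variables among $x_1,\dots,x_n$ to which it assigns 1.

A *term* is a conjunction of unnegated variables. We identify a term $t$ with its set of variables, so that $v$ satisfies $t$ iff $t\subseteq v$. In this way every term is a vector and every vector is a term. The *length* of $t$ is $|t|$.

A *clause* is a disjunction of at most $k$ unnegated variables, again identified with a set $A$, possibly empty. A vector $v$ *falsifies* $A$ iff $A\cap v=\emptyset$. There are at most $(n+1)^k$ clauses. Any conjunction $h$ of clauses is a monotone function. A *minterm* of $h$ is an inclusion-minimal set $u$ with $h(u)=1$.

The class $k$-term MDNF consists of the disjunctions of at most $k$ terms. Let $f$ be the target in this class, and let $N\ge1$ be the number of its *positive examples*, the vectors $v$ with $f(v)=1$. After deleting redundant terms we may assume that no term of $f$ contains another. Each call of the oracle POS returns an independent, uniformly distributed positive example.

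**Definition.** An algorithm *learns* $k$-term MDNF if, for every such $f$, given $n,\varepsilon,\delta$ and access to POS, it runs in time polynomial in $n,1/\varepsilon,1/\delta$ and with probability at least $1-\delta$ outputs a formula $g$ in $k$-term MDNF such that

i) $g(v)=1$ implies $f(v)=1$, for every vector $v$;

ii) $\Pr[g(v)=0]<\varepsilon$ for $v$ drawn from POS.

Call a term $t$ of $f$ *heavy* if $2^{n-|t|}/N\ge\varepsilon/k$, and put
$$p=\frac{\varepsilon}{k2^k}.$$
The next fact is all that we use about the distribution.

**Fact 2.1** Let $v$ be drawn from POS.

(a) A term of $f$ that is no longer than some heavy term is heavy.

(b) A clause disjoint from some heavy term is falsified by $v$ with probability at least $p$.

(c) The probability that $v$ contains no heavy term is less than $\varepsilon$.

**Proof.** Part (a) is clear from the definition. If a clause $A$ is disjoint from a heavy term $t$, then $2^{n-|t|-|A|}\ge pN$ vectors contain $t$ and avoid $A$. All of them are positive examples, which gives (b). In case (c), $v$ contains one of the at most $k$ terms $t$ that are not heavy, and each of these events has probability $2^{n-|t|}/N<\varepsilon/k$. □

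## 3 Learning algorithm for k-term MDNF

We first explain the idea. A learner able to evaluate $f$ could find a term by taking a positive example and deleting variables for as long as $f$ stays true. Our learner cannot evaluate $f$, so it uses instead the conjunction $h$ of all clauses consistent with the sample. This may produce many spurious terms. They will all turn out to be longer than the heavy terms, so we keep the $k$ shortest. The algorithm L is shown in Figure 1.

```
1.  draw a sequence S of m = ⌈(1/p) ln((n+1)^k / δ)⌉ examples ;
2.  h := the conjunction of all clauses falsified by no member of S ;
3.  T := ∅ ;
    foreach v in S with h(v) = 1 do
        begin
            u := v ;
            foreach x in v do
                if h(u − {x}) = 1 then u := u − {x} ;
            T := T ∪ {u} ;
        end
4.  return the disjunction g of the k shortest members of the set T.
```

Figure 1: Algorithm L

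In step 4 ties are broken arbitrarily, and all of $T$ is taken if $|T|<k$. The condition $h(v)=1$ in step 3 holds automatically here and matters only in Section 5.

**Fact 3.1** The set $u$ that step 3 obtains from $v$ is a minterm of $h$ contained in $v$.

**Proof.** The loop preserves $u\subseteq v$ and $h(u)=1$. If $x$ belongs to the final $u$, then $h$ was found to be 0 on a superset of $u-\{x\}$. By monotonicity $h$ is 0 on every proper subset of $u$. □

## 4 Correctness of the learning algorithm

Step 2 guarantees the following property.

> (∗) Every clause absent from $h$ is falsified by some positive example in $S$.

The first two lemmas are deterministic, and (∗) is all they use about the choice of the clauses of $h$.

**Lemma 4.1** If $h(u)=1$, then $u$ contains a term of $f$.

**Proof.** Suppose not, and choose from each term of $f$ a variable outside $u$. These variables form a clause that every positive example satisfies. By (∗) this clause belongs to $h$. But $u$ falsifies it, a contradiction. □

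**Lemma 4.2** If $h(t)=1$ for every heavy term $t$, then every heavy term is a term of $g$.

**Proof.** Let $t$ be heavy. We first show that $t\in T$. Choose from each other term of $f$ a variable outside $t$. These variables form a clause $A$ that $t$ falsifies, so $A$ is absent from $h$. By (∗), some positive example $v$ in $S$ falsifies $A$. Then $v$ contains no term of $f$ other than $t$, so $t\subseteq v$ and $h(v)=1$. Step 3 lowers $v$ to a minterm $u\subseteq v$. By Lemma 4.1, $u$ contains a term of $f$, which can only be $t$. Since $h(t)=1$, minimality gives $u=t$.

Now let $u$ be any member of $T$ with $|u|\le|t|$. By Lemma 4.1, $u$ contains a term $t'$ of $f$, and $t'$ is heavy by Fact 2.1(a). Thus $h(t')=1$, and minimality gives $u=t'$. So at most $k$ members of $T$, counting $t$ itself, have length at most $|t|$. Step 4 therefore selects $t$. □

**Lemma 4.3** With probability at least $1-\delta$, $h(t)=1$ for every heavy term $t$.

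**Proof.** The conclusion fails only if $h$ has a clause disjoint from some heavy term. By Fact 2.1(b), each such clause belongs to $h$ with probability at most $(1-p)^m$. The probability of failure is thus at most $(n+1)^ke^{-pm}\le\delta$. □

**Theorem 4.4** Algorithm L learns $k$-term MDNF. It draws $O\!\left(\frac1\varepsilon(\ln n+\ln\frac1\delta)\right)$ positive examples, and its running time is $O\!\left(\frac{n^k}\varepsilon(\ln n+\ln\frac1\delta)\right)$.

**Proof.** The output $g$ has at most $k$ terms. By Fact 3.1 and Lemma 4.1 each of them contains a term of $f$, so condition i) holds on every run. By Lemmas 4.2 and 4.3, with probability at least $1-\delta$ all heavy terms occur in $g$. Condition ii) then follows from Fact 2.1(c).

The number of examples is $m$, which is of the stated order. It remains to bound the time by $O(n^km)$. Testing one clause on one vector takes constant time, so step 2 takes time $O(n^km)$.

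For step 3, list once for each variable the clauses of $h$ that contain it. Because $h(u)=1$ throughout the inner loop, evaluating $h(u-\{x\})$ requires testing only the clauses that contain $x$. Each clause is therefore tested at most $k+1$ times per example, including the evaluation of $h(v)$. So step 3 also takes time $O(n^km)$.

For step 4, store $T$ as a list with repetitions. Pick a shortest entry and delete all its copies, and do this up to $k$ times. This takes time $O(nm)$. □

**Remark.** The proof also covers the distributions of [SM92], in which the probabilities of any two positive examples differ by at most a known factor $q$. Each such probability lies between $1/(qN)$ and $q/N$. Hence Fact 2.1 remains true if $t$ is called heavy when $2^{n-|t|}/N\ge\varepsilon/(kq)$ and we put $p=\varepsilon/(k2^kq^2)$. Nothing else changes, and both bounds grow by the factor $q^2$.

## 5 Learning k-term MDNF in the presence of errors

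We now recover Theorem 5.3 of [OM], with an explicit constant. In the malicious error model [V85, KL], POS is replaced by an oracle $\mathrm{POS}^{\mathrm M}_\beta$. Each call is independently *corrupted* with probability $\beta$, in which case an adversary chooses the vector returned. The other calls behave like POS. Conditions i) and ii) still refer to $f$ and to the error-free oracle POS.

**Fact 5.1** (Chernoff bounds [AV]) Let $Y$ be the number of successes in $m$ independent trials with a common success probability, and let $0\le b\le1$. If that probability is at least $r$, then $\Pr[Y\le(1-b)rm]\le e^{-b^2rm/2}$. If it is at most $r$, then $\Pr[Y\ge(1+b)rm]\le e^{-b^2rm/3}$.

Let L\* be algorithm L with two changes. Step 1 uses
$$m=\left\lceil\frac{24}{p}\ln\frac{2(n+1)^k}{\delta}\right\rceil .$$
Step 2 lets $h$ be the conjunction of all clauses falsified by at most $pm/2$ members of $S$, counted with multiplicity.

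**Theorem 5.2** For every $\beta\le\varepsilon/(k2^{k+2})$, algorithm L\* learns $k$-term MDNF from $\mathrm{POS}^{\mathrm M}_\beta$ within the bounds of Theorem 4.4.

**Proof.** We have $\beta\le p/4$. By Fact 5.1 with $r=p/4$ and $b=1$, fewer than $pm/2$ calls are corrupted, except with probability $e^{-pm/12}\le\delta/2$. In that case every clause absent from $h$ is falsified by an uncorrupted example, so (∗) holds.

Next let $A$ be a clause disjoint from a heavy term. Count a call as a success if it is uncorrupted and its answer falsifies $A$. These events are independent whatever the adversary does. By Fact 2.1(b), each has probability at least $(1-\beta)p\ge3p/4$. By Fact 5.1 with $r=3p/4$ and $b=1/3$, the clause $A$ belongs to $h$ with probability at most $e^{-pm/24}$. Hence $h(t)=1$ for every heavy term $t$, except with probability $(n+1)^ke^{-pm/24}\le\delta/2$.

With probability at least $1-\delta$ both conclusions hold. Then Lemma 4.1 gives condition i), and Lemma 4.2 with Fact 2.1(c) gives condition ii). The running time is $O(n^km)$ as before. □

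## References

[A] D. Angluin, "Queries and concept learning", *Machine Learning* 2, 1988, pp. 319–342.

[AV] D. Angluin and L. G. Valiant, "Fast probabilistic algorithms for Hamiltonian circuits and matchings", *Journal of Computer and System Sciences* 18, 1979, pp. 155–193.

[FMK] M. Flammini, A. Marchetti-Spaccamela and L. Kučera, "Learning DNF formulae under classes of probability distributions", *Proc. 5th Workshop on Computational Learning Theory*, 1992.

[FYYZ] W. Feng, X. Yang, Y. Yu and Y. Zhang, "Learning CNF formulas from uniform random solutions in the local lemma regime", arXiv:2511.02487, 2025.

[GM] Q. P. Gu and A. Maruoka, "Learning monotone Boolean functions by uniformly distributed examples", *SIAM Journal on Computing* 21, 1992, pp. 587–599.

[KL] M. Kearns and M. Li, "Learning in the presence of malicious errors", *Proc. 20th ACM Symposium on Theory of Computing*, 1988, pp. 267–280.

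[KMP88] L. Kučera, A. Marchetti-Spaccamela and M. Protasi, "On the learnability of DNF formulae", *Lecture Notes in Computer Science* 317, 1988, pp. 347–361.

[KMP94] L. Kučera, A. Marchetti-Spaccamela and M. Protasi, "On learning monotone DNF formulae under uniform distributions", *Information and Computation* 110, 1994, pp. 84–95.

[LLR] M. Liśkiewicz, M. Lutter and R. Reischuk, "Proper learning of k-term DNF formulas from satisfying assignments", *Electronic Colloquium on Computational Complexity*, TR17-114, 2017.

[OM] T. Ohguro and A. Maruoka, "A learning algorithm for monotone k-term DNF", *RIMS Kôkyûroku* 731, 1990, pp. 84–96.

[PV] L. Pitt and L. G. Valiant, "Computational limitations on learning from examples", *Journal of the ACM* 35, 1988, pp. 965–984.

[SM92] Y. Sakai and A. Maruoka, "Learning k-term monotone Boolean formulae", *Proc. 3rd Workshop on Algorithmic Learning Theory*, 1992.

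[SM00] Y. Sakai and A. Maruoka, "Learning monotone log-term DNF formulas under the uniform distribution", *Theory of Computing Systems* 33, 2000, pp. 17–33.

[V84] L. G. Valiant, "A theory of the learnable", *Communications of the ACM* 27(11), 1984, pp. 1134–1142.

[V85] L. G. Valiant, "Learning disjunctions of conjunctions", *Proc. 9th International Joint Conference on Artificial Intelligence*, 1985.
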